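# An Isolation Lemma for Federated Multilevel Learning: Optimal Tolerances at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for trilevel learning solve each level only up to a preset tolerance. With non-convex objectives, an arbitrarily small tolerance can change the outcome by a constant, because an upper level can seek out the decisions at which a lower level is nearly indifferent. Convergence for a relaxed problem therefore need not imply convergence to a solution of the nested problem. This paper shows that a small random perturbation removes the obstacle, for arbitrary objectives and any number of levels. Suppose that each level has $d$ binary variables and that the perturbation has size at most $\sigma$. With probability $1-\eta$, all nested relaxations and tie-breaking rules return the same exact solution of the perturbed problem, provided level $i$ uses tolerance $\eta\sigma/\Theta(d)^{\max\{i-1,1\}}$. A matching lower bound holds for every additive perturbation chosen independently of the objectives. Consequences include almost sure convergence of nested relaxations on continuous domains at every depth, and an asynchronous federated method whose output is exact despite stragglers.

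## 1 Introduction

Robust hyperparameter optimization, architecture search and domain adaptation lead to problems of the form

$$
\begin{aligned}
&\min_{x_1,x_2,x_3}\ f_1(x_1,x_2,x_3)\quad\text{s.t.}\\
&\qquad (x_2,x_3)\in\arg\min_{x_2',x_3'} f_2(x_1,x_2',x_3')\quad\text{s.t.}\\
&\qquad\qquad x_3'\in\arg\min_{x_3''} f_3(x_1,x_2',x_3''),
\end{aligned}\tag{1}
$$

and to their analogues with $k$ levels. In federated learning, each $f_i=\frac1N\sum_{j=1}^N f_{i,j}$ is spread over $N$ workers.

Jiao et al. (2023) gave the first asynchronous federated method for (1), allowing non-convex objectives. They relax the two lower levels with constants $\varepsilon_{\rm I}$ and $\varepsilon_{\rm II}$, approximate the relaxed constraints by cutting planes, and prove convergence to a stationary point of the resulting surrogate. Two questions remain: 1) does solving a nested relaxation recover the solution of the nested problem, and 2) how small must the tolerance at each level be?

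For a fixed problem, the answer to the first question can be negative. In single-level optimization, the isolation lemma supplies a remedy: after a random perturbation, one solution wins by a clear margin. In a hierarchy, a lower-level problem is solved for each of exponentially many upper-level decisions. At inverse-polynomial tolerances, many of these problems will typically still have near ties. A union bound over them needs exponentially small tolerances. On a continuous domain it fails altogether, since the grid must be finer than the tolerance. One has to show that the near ties which do occur are harmless.

The contributions are as follows.

**1.** An isolation lemma is proved for multilevel optimization with arbitrary losses. At fixed depth, its margin is inverse polylogarithmic in the number of decisions (Theorem 1).

**2.** The optimal tolerance of every level is determined, up to the absolute constant in the base of the power, over all bounded perturbations chosen independently of the losses (Theorem 2). In trilevel learning, the middle level needs accuracy of order $\sigma/d$ and the bottom level needs $\sigma/d^2$. Each further level costs another factor of the dimension, while the dependence on $\sigma$ stays linear.

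**3.** Nested relaxations of perturbed Hölder problems are shown to converge almost surely at every depth (Theorem 3). An asynchronous method recovers the exact perturbed solution from incomplete replies, and at fixed depth a seed of polynomial length suffices (Theorem 4).

## 2 Related Work

### Trilevel Optimization

Sato, Tanaka, and Takeda (2021) replace lower levels by gradient steps and prove asymptotic guarantees. Distributed methods are developed by Jiao et al. (2023, 2026) and Jiao, Yang, and Jian (2024). Under strong convexity, Giovannelli, Kent, and Vicente (2025) obtain rates for the true reduced objective, and Wang and Ma (2026) treat chains of implicit responses. Giovannelli et al. ask how the accuracy of one level governs the precision needed below it. Theorem 2 answers a non-convex, global version of that question.

### Approximation and Random Perturbation

Approximate bilevel solutions can be far from exact ones (Beck et al. 2023), and smooth data do not prevent pathological value functions (Bolte et al. 2024). Remedies for two levels include Molodtsov's regularization (Loridan and Morgan 1996), two-scale Gibbs measures (Carlier and Mallozzi 2019), and lifting (Royset 2024). Jiang et al. (2025) show that a random linear term makes the lower level Morse for almost every upper-level decision, but not for every one.

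The closest precedents are the single-level isolation lemma of Mulmuley, Vazirani, and Vazirani (1987) and the winner-gap bounds of Beier and Vöcking (2006). The following ingredients are also borrowed.

- Recursion (2) is an approximate form of backward induction on equilibrium paths (Harris 1985).
- Exponential noise is shifted as in Kalai and Vempala (2005).
- Noise attached to the moves of a game appears in McKelvey and Palfrey (1998). There, earlier players do not observe later noise. Here they observe it and may exploit it.
- For win-or-lose games, the powers of the logarithm parallel the sensitivity bounds of Boppana (1997) and Rossman (2018). The induction in Appendix A is in the spirit of the entropy bound of Boppana (1989), but must handle arbitrary general-sum losses.
- The lower bound combines a standard amplifying formula (see Amano 2009) with a fingerprinting argument (cf. Bun, Ullman, and Vadhan 2014).

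## 3 Perturbed Federated Multilevel Learning

Level $i$ chooses $x_i\in X_i$ after observing the *history* $h=(x_1,\dots,x_{i-1})$. A complete history $\omega=(x_1,\dots,x_k)$ is a *play*. Losses are bounded real functions of the play.

### Nested Relaxation

Fix losses $g=(g_1,\dots,g_k)$ and positive tolerances $\delta=(\delta_1,\dots,\delta_k)$. A scalar tolerance stands for a constant vector. For a play, put $E_g^\delta(\omega)=\{\omega\}$. For a history of length $i-1$, put

$$
E_g^\delta(h)=\Big\{\omega\in\bigcup_{a\in X_i}E_g^\delta(h,a):\ \ g_i(\omega)\le \sup_{E_g^\delta(h,b)}g_i+\delta_i\ \text{ for all } b\in X_i\Big\}.\tag{2}
$$

This set is nonempty, since it contains every $\delta_i$-minimizer of $g_i$ over the union. For finite decision sets, $\delta=0$ is also allowed and gives the exact solutions under all tie-breaking rules.

Elements of $E_g^\delta(h)$ are *$\delta$-responses* to $h$. Elements of $E_g^\delta(\varnothing)$ are *$\delta$-solutions*.

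**Proposition 1.** *Let $R(h)$ be nonempty sets with $R(\omega)=\{\omega\}$ and $R(h)\subseteq\bigcup_aR(h,a)$. Suppose that $g_i(\omega)\le\sup_{R(h,b)}g_i+\delta_i$ whenever $h$ has length $i-1$, $\omega\in R(h)$ and $b\in X_i$. Then $R(h)\subseteq E_g^\delta(h)$ for all $h$. In particular, $E_g^\delta(h)$ increases with $\delta$, and*

$$
\|g_i-g_i'\|_\infty\le\rho_i\ \text{ for all } i\quad\Longrightarrow\quad E_{g'}^{\delta}(h)\subseteq E_g^{\delta+2\rho}(h).\tag{3}
$$

*Proof.* Use backward induction on $h$, noting that a supremum grows with its set. For (3), take $R=E_{g'}^\delta$. ∎

The proposition covers the optimistic relaxation, in which level $i$ keeps the $\delta_i$-minimizers over $\bigcup_aR(h,a)$. It covers the pessimistic relaxation, which keeps the decisions whose worst case is within $\delta_i$ of the best. It also covers any nested solver that meets the tolerances.

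For $k=3$, the tolerances $\delta_3,\delta_2$ take the roles of $\varepsilon_{\rm I},\varepsilon_{\rm II}$. They measure gaps in loss, whereas Jiao et al. (2023) use squared distances to an estimated minimizer.

### History-Indexed Perturbation

The classical isolation lemma adds random linear terms. These can fail for three levels. Take $x,y\in[-1,1]$, $z\in[-1,1]^2$ and

$$
f_3=-z_1(y-x)-z_2(y+x),\qquad f_2=z_1z_2=-f_1 .
$$

After small linear terms are added, $z_1$ and $z_2$ follow the signs of $y-x+c_1$ and $y+x+c_2$. For every $x$, the choice $y=-(c_1+c_2)/2$ has an exact response with $z_1z_2=-1$. At $x=(c_1-c_2)/2$, every $y$ has an exact response with $z_1z_2=1$. The optimal top-level loss is therefore near $1$ or near $-1$, depending on how ties are broken.

Instead, attach an independent exponential variable $G_h$ of mean one to every nonempty history. For scales $\beta_i>0$, define

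$$
g_i(\omega)=f_i(\omega)-\beta_i\,G_{(x_1,\dots,x_i)}.\tag{4}
$$

A bounded version is also needed. Suppose $|X_i|\le n$, and fix a size $\sigma>0$ and a failure probability $\eta\in(0,1)$. Set

$$
\beta_i=\frac{\sigma}{\ln\big(2(2n)^i/\eta\big)},\qquad \xi_i(\omega)=-\min\{\beta_iG_{(x_1,\dots,x_i)},\ \sigma\},\tag{5}
$$

$$
e_i=\max\{i-1,1\},\qquad \bar\delta_i=\frac{\eta\,\beta_i}{96\cdot2^i\,(16\ln n)^{e_i-1}},\qquad \delta_*=\bar\delta_k=\min_i\bar\delta_i.\tag{6}
$$

By (3), an exact solution of $f+\xi$ is a $2\sigma$-solution of $f$.

### Asynchronous Federated Algorithm

Let the decision sets be finite and the local losses lie in $[0,1]$. As in Jiao et al. (2023), the master proceeds after hearing from $S$ of the $N$ workers. Different comparisons may use different workers.

> **Algorithm 1.** Draw $\xi$ as in (5) and return Solve$(\varnothing)$.
>
> Solve$(h)$ returns $h$ if $h$ is a play. If $h$ has length $i-1<k$:
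> 1. For each $a\in X_i$, compute $\omega_a=\text{Solve}(h,a)$.
> 2. For each $a$, request $f_{i,j}(\omega_a)$ from all workers. Let $\hat f_a$ be the mean of the first $S$ replies.
> 3. Return an $\omega_a$ minimizing $\hat f_a+\xi_i(\omega_a)$.

## 4 Discussion

**Definition 1 (Isolation).** A play $\omega$ is *$\delta$-isolated* for $g$ if $E_g^\delta(h)=\{\omega\}$ for every initial segment $h$ of $\omega$, including the empty one.

An isolated play is the unique solution of every relaxation in Proposition 1. It is also recovered if its top-level decision is deployed and the lower levels are solved again by a different approximate solver.

**Theorem 1 (Multilevel Isolation).** *Let $n\ge3$ and $2\le|X_i|\le n$, and let the losses $f$ be arbitrary. The losses (4) satisfy*

$$
\Pr(\text{no play is }\delta\text{-isolated})\ \le\ 48\sum_{i=1}^k\frac{\delta_i}{\beta_i}\,(16\ln n)^{e_i-1}.
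$$

*With the bounded perturbation (5), $f+\xi$ has a $\bar\delta$-isolated play with probability at least $1-\eta$.*

The proof is in Appendix A. It shows that every set of outcomes, however unlikely, is forced nearly as often as it is possible, on a logarithmic scale. This property survives selection by the level above.

**Theorem 2 (Optimal Tolerances).** *Let $X_i=\{\pm1\}^d$ with $d\ge6$. Let $0<\sigma\le1/16$ and $2^{-d}\le\eta<1/16$. The following hold for every depth $k$.*

*(a) Suppose that, for every $i$,*

$$\delta_i\le\frac{\eta\sigma}{(1200\,d)^{\max\{i-1,1\}}}.$$

*Then, for every $f$, the perturbation (5) with $n=2^d$ gives a $\delta$-isolated play with probability at least $1-\eta$.*

*(b) Let $\xi_1,\dots,\xi_k$ be random functions of the play with $|\xi_i|\le\sigma$ and any joint law that does not depend on $f$. Suppose that, for every $f$ with values in $[0,1]$, the problem $f+\xi$ has a $\delta$-isolated play with probability at least $1-\eta$. Then, for every $i$,*

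$$\delta_i\le\frac{\eta\sigma}{(d/256)^{\max\{i-1,1\}}}.$$

The proof is in Appendix B. For $i\ge2$, the failure exhibited there consists of two $\delta$-solutions whose top-level losses differ by $1/2$.

Thus bilevel problems need the same order of accuracy as single-level problems. The third level is the first to cost an extra power of $d$.

For $X_i=[0,1]^d$, split each axis into $M$ equal intervals, half-open except for the last. Apply (5) with $n=M^d$, indexing the noise by the grid cells of $x_1,\dots,x_i$. Distances below are in the maximum norm.

**Theorem 3 (Continuous Variables).**

*(a) Let each $f_i$ be $L$-Lipschitz, and choose $M\ge\max\{3,2L/\delta_*\}$. With probability at least $1-\eta$, one cell of side $1/M$ contains all $(\delta_*/2)$-solutions of $f+\xi$ and all $(\delta_*/2)$-responses to their initial segments.*

*(b) For all $k,d,\sigma$ there is one random perturbation $\xi$, with $|\xi_i|\le\sigma$, that has the following property. For every Hölder continuous $f$, almost surely there is a point $\omega^*$ such that, for all small enough $\delta>0$, every $\delta$-solution of $f+\xi$ lies within $\delta$ of $\omega^*$. The same holds for every $\delta$-response to an initial segment of a $\delta$-solution.*

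The proof is in Appendix C. A suitable $M$ exists in (a) because $1/\delta_*$ grows only polylogarithmically in $M$. For fixed $k\ge2$, the resulting tolerance is $\eta\sigma/d^{k-1}$ up to logarithmic factors.

**Theorem 4 (Iteration and Communication Complexity).** *In the setting of Theorem 1, with local losses in $[0,1]$, Algorithm 1 makes at most $2n^k$ requests and uses $S$ scalar replies per request.*

*(a) If $N-S\le\delta_*N/2$, then with probability at least $1-\eta$ it returns the unique exact solution of $f+\xi$, simultaneously for all arrival orders.*

*(b) Suppose that each set of first responders is uniformly random, conditionally on $\xi$ and the past. If $S\ge2\delta_*^{-2}\ln(4n^k/\eta)$, it returns that solution with probability at least $1-2\eta$.*

*(c) A seed of $(k\ln(n/\eta))^{O(k^2)}$ random bits suffices to generate a perturbation of size at most $\sigma$ that, for every $f$, gives a $(\delta_*/2)$-isolated play with probability at least $1-2\eta$.*

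The proof is in Appendix D. For trilevel problems on $\{\pm1\}^d$ and fixed $\eta$, part (b) needs $S=O(d^5/\sigma^2)$ replies, regardless of $N$.

**Scope.** These theorems concern accuracy in global optimization and make no claim about stationary points of a surrogate. Algorithm 1 takes time exponential in $d$, as black-box global search does even for one level. On continuous domains the perturbation is discontinuous. The matching lower bound is proved for binary variables.

## 5 Conclusion

A perturbation of size $\sigma$, chosen without looking at the data, makes an arbitrary multilevel problem insensitive to tie-breaking, inexact lower-level solutions and a limited number of missing workers. Level $i\ge2$ requires accuracy $\sigma/\Theta(d)^{i-1}$, and no other such perturbation improves this order. Whether a continuous perturbation can achieve the same order on continuous domains remains open.

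## Appendix A: Proof of Theorem 1

Dividing $f_i$ and $\delta_i$ by $\beta_i$, assume that $\beta_i=1$. Write $m=\ln n\ge1$ and $E=E_g^\delta$.

Call $\omega$ *isolated from $h$* if it extends $h$ and $E(h')=\{\omega\}$ for every history $h'$ from $h$ to $\omega$. For a set $T$ of plays, define

$$
q_h(T)=\Pr\big(E(h)\cap T\ne\varnothing\big),\qquad u_h(T)=\Pr(\text{some }\omega\in T\text{ is isolated from }h).
$$

For $\lambda\ge0$, the function $\Psi_\lambda(q)=n^{-\lambda}q^{1+\lambda}$ is increasing and convex. Call $h$ *$\lambda$-stable* if

$$
u_h(T)\ge\Psi_\lambda\big(q_h(T)\big)\qquad\text{for every }T.
$$

Plays are $0$-stable.

Fix a history $h$ of length $i-1$ whose children are $\lambda$-stable, and suppose that

$$\gamma:=8\lambda m\le1.$$

In particular $\lambda\le1/8$. Abbreviate the child $(h,a)$ to $a$. Put $v=-f_i$ and

$$
Y_a^-=G_a+\min_{E(a)}v,\qquad Y_a^+=G_a+\max_{E(a)}v,\qquad M_a^\pm=\max_{b\ne a}Y_b^\pm .
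$$

The set $E(a)$, and isolation from $a$, depend only on the noise strictly below $a$. That noise, the variable $G_a$, and the pair $(M_a^-,M_a^+)$ are mutually independent. The pairs $(Y_a^-,Y_a^+)$ are independent across $a$, and each $Y_a^\pm$ has a density.

**Lemma 1.** *For every $a$ and $t$,*

$$\Pr(M_a^+\le t)\ge e^{-4\lambda}\Pr(M_a^-\le t)^{1+\gamma}.$$

*Proof.* Fix a child $b$. Let $A=\Pr(Y_b^-\le t)$ and $B=\Pr(Y_b^+\le t)$, so that $B\le A$.

Condition on $G_b$ and put $T=\{v\le t-G_b\}$. The event $Y_b^-\le t$ says that $E(b)$ meets $T$. The event $Y_b^+\le t$ says that $E(b)\subseteq T$, which holds whenever an element of $T$ is isolated from $b$. Apply stability to $T$ and to its complement, and average over $G_b$ using Jensen's inequality. This gives

$$
B\ge\Psi_\lambda(A),\qquad 1-A\ge\Psi_\lambda(1-B).\tag{7}
$$

If $0<B\le1/2$, the first inequality yields

$$
\ln(A/B)\le\lambda\big(m+\ln(1/B)\big)\le4\lambda m\ln(1/B).
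$$

If $B>1/2$, put $x=1-B$. The second inequality yields, with $0\ln(1/0)=0$,

$$
A-B\le x-\Psi_\lambda(x)\le\lambda x\ln\frac nx=\lambda\Big(2mx+x\ln\frac1{nx}\Big)\le\lambda\Big(2mx+\frac1n\Big).
$$

In this case $\ln(A/B)\le2(A-B)$ and $x\le\ln(1/B)$. Both cases therefore give

$$
\ln(A/B)\le\frac\gamma2\ln(1/B)+\frac{2\lambda}n .
$$

Since $(1-\gamma/2)^{-1}\le1+\gamma\le2$, rearranging gives

$$B\ge e^{-4\lambda/n}A^{1+\gamma}.$$

This also holds when $B=0$, because (7) then forces $A=0$. Multiply over $b\ne a$. ∎

**Lemma 2.** *The history $h$ is $(16\lambda m+3\delta_i/m)$-stable.*

*Proof.* Fix $T$. The function $J_a(t)=q_a(T\cap\{v\ge t\})$ is nonincreasing, with values in $[0,1]$. Put

$$
p_a=\mathbb E\,J_a(M_a^--G_a-\delta_i),\qquad w_a=\mathbb E\,J_a(M_a^+-G_a+\delta_i).
$$

By (2), a play $\omega\in E(a)$ belongs to $E(h)$ only if $v(\omega)\ge M_a^--G_a-\delta_i$. Hence

$$q_h(T)\le\sum_ap_a.\tag{8}$$

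If $\omega$ is isolated from $a$ and $v(\omega)>M_a^+-G_a+\delta_i$, then (2) excludes all plays through other children. So $\omega$ is isolated from $h$. These events are disjoint for different $a$, and equality in the comparison has probability zero. Independence, stability and Jensen's inequality give

$$u_h(T)\ge\sum_a\Psi_\lambda(w_a).\tag{9}$$

It remains to compare $w_a$ with $p_a$. Restricting to $G_a\ge2\delta_i$ and using memorylessness gives

$$w_a\ge e^{-2\delta_i}\,\mathbb E\,J_a(M_a^+-G_a-\delta_i).$$

For fixed $G_a$ and $s\in[0,1]$, the set $\{t:J_a(t-G_a-\delta_i)>s\}$ is a left half-line, the empty set, or the whole line. Since $M_a^\pm$ have no atoms, Lemma 1 applies to it. Integrating over $s$ and $G_a$, and using Jensen's inequality again, gives

$$w_a\ge e^{-2\delta_i-4\lambda}\,p_a^{1+\gamma}.\tag{10}$$

Let $1+\nu=(1+\gamma)(1+\lambda)$, so that $\nu\le8\lambda m+2\lambda$. There are at most $n$ children, so $\sum_ap_a^{1+\nu}\ge n^{-\nu}(\sum_ap_a)^{1+\nu}$. Combining (8)–(10),

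$$
u_h(T)\ge n^{-\lambda-\nu}\,e^{-\frac98(2\delta_i+4\lambda)}\,q_h(T)^{1+\nu}.
$$

Finally,

$$\lambda+\nu+\frac{9(2\delta_i+4\lambda)}{8m}\le16\lambda m+\frac{3\delta_i}m.$$

As $q_h(T)\le1$, the claim follows. ∎

**The top level.** Put $\Delta=\sum_{i=2}^k\delta_i(16m)^{i-2}$. Assume that $48\Delta<1$, since otherwise the bound is trivial.

Apply Lemma 2 at levels $k,k-1,\dots,2$. The stability parameters increase, and every history of length one ends up $\lambda$-stable with $\lambda=3\Delta/m$. Thus $\gamma=24\Delta<1$, and every application was legitimate.

At the root, a separate argument saves two factors of $m$ on the $\lambda$ that Lemma 2 would give, leaving a failure probability of order $\lambda m$. Take $T$ to be the set of all plays. Let $F_a$ be the distribution function of $Y_a^-$, and put $H=\prod_aF_a$. Since $J_a(t)\ge\Pr(\min_{E(a)}v\ge t)$, memorylessness and Lemma 1 give

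$$
w_a\ge e^{-\delta_1}\Pr(Y_a^-\ge M_a^+)\ge e^{-\delta_1-4\lambda}\int\Big(\prod_{b\ne a}F_b\Big)^{1+\gamma}dF_a .
$$

Now $\prod_{b\ne a}F_b\ge H$ and $\sum_a\big(\prod_{b\ne a}F_b\big)\,dF_a=dH$. Therefore

$$
\sum_aw_a\ge e^{-\delta_1-4\lambda}\int H^\gamma\,dH=\frac{e^{-\delta_1-4\lambda}}{1+\gamma}\ge e^{-\delta_1-4\lambda-\gamma}.
$$

By (9), the probability $u$ that an isolated play exists is at least $n^{-2\lambda}(\sum_aw_a)^{1+\lambda}$. Hence

$$
1-u\le-\ln u\le2\lambda m+\tfrac98(\delta_1+4\lambda+\gamma)\le2\delta_1+48\Delta.
$$

This proves the first assertion.

**Truncation.** Return to the scales (5). There are at most $n^i$ histories of length $i$. The probability that any variable is truncated is thus at most $\sum_in^ie^{-\sigma/\beta_i}\le\eta/2$. With the tolerances (6), the first assertion bounds the failure probability without truncation by $\sum_i\eta2^{-i-1}\le\eta/2$. ∎

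## Appendix B: Proof of Theorem 2

**Part (a).** For $n=2^d$ and $\eta\ge2^{-d}$, one has $\ln(2(2n)^i/\eta)\le(i+1)d$ and $16\ln n\le12d$. Therefore

$$
\bar\delta_i\ge\frac{\eta\sigma}{96\cdot2^i(i+1)\,12^{e_i-1}\,d^{e_i}}\ge\frac{\eta\sigma}{(1200d)^{e_i}}.
$$

Apply Theorem 1.

**Part (b).** Fix a level $\ell$ and put

$$\rho=\min\Big\{\frac{\delta_\ell d}{64\sigma},\ \frac14\Big\}.$$

Replace each tolerance by its minimum with $1/4$. This preserves isolation and leaves $\rho$ unchanged. It also ensures that $2\sigma+\delta_i<1/2$ for all $i$.

Give each level after $\ell$ loss $0$ for one fixed decision and loss $1$ for all others. Those decisions are then forced, so assume that $k=\ell$.

Steps 1–3 construct a random $f$, whose law does not depend on $\xi$, such that every fixed $\xi$ with $|\xi_i|\le\sigma$ satisfies

$$
\Pr_f(\text{no play is }\delta\text{-isolated})\ge\min\Big\{\frac1{16},\ \frac{\delta_k}{32\sigma}\Big(\frac d8\Big)^{e_k}\Big\}.\tag{11}
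$$

Averaging over $\xi$ bounds the left side by $\eta<1/16$. Hence $\delta_k\le32\eta\sigma(8/d)^{e_k}$, which implies (b).

*Step 1: near ties at the last level.* Put $R=8\sigma/d$. Independently for each history $h$ of length $k-1$, draw three independent uniform variables: a vector $c\in[-R,R]^d$, a coordinate $I$, and a sign $\epsilon$. Define

$$
f_k(h,z)=\tfrac12-c\cdot z\in[0,1],\qquad W(h,z)=\mathbf 1\{\epsilon z_I=1\}.
$$

Let $z^*$ minimize $(f_k+\xi_k)(h,\cdot)$. Comparison with $z=\operatorname{sign}(c)$ gives

$$\sum_{l=1}^d\big(|c_l|-c_lz_l^*\big)\le2\sigma,$$

and every summand is nonnegative.

The best loss with $z_l=-1$, minus the best loss with $z_l=1$, equals $2(c_l-\theta_l)$. Here $\theta_l$ depends only on the other coordinates of $c$. If $|\theta_l|\ge R$, then $z_l^*$ is almost surely constant as $c_l$ varies, and the $l$-th summand has conditional mean $R/2$. Thus

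$$\sum_l\Pr(|\theta_l|\ge R)\le4\sigma/R=d/2.$$

Both signs of $z_l$ occur in $E(h)$ when $|c_l-\theta_l|\le\delta_k/2$. Given $|\theta_l|<R$, this has probability at least $\min\{\delta_k/(4R),1/2\}$. So $W$ takes both values on $E(h)$ with probability at least $\rho$. Otherwise its single value is unbiased, because of $\epsilon$.

*Step 2: the upper levels.* If $k=1$, Step 1 proves (11). Let $k\ge2$ and $s=\lfloor d/3\rfloor$, so that $s\ge2$ and $s\ge d/4$.

Put $s_j=s$ for $0\le j\le k-3$, and $s_{k-2}=1$. Starting from $p_0=1/2$, let $w_j$ be the least positive integer with $(1-p_j)^{w_j}\le2^{-s_j}$, and put $p_{j+1}=(1-p_j)^{w_j}$. By induction,

$$
2^{-s_j-1}\le p_{j+1}\le2^{-s_j},\qquad w_j\le s2^{s+1}\le2^d.
$$

For $0\le i\le k-1$, call a play a *win for $i$* if $W\equiv k-i\pmod 2$, and a *defeat for $i$* otherwise. The index $0$ is only notation. Wins for $i-1$ are exactly the defeats for $i$.

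At each level $1\le i\le k-1$, declare $w_{k-1-i}$ decisions *admissible*. Let $f_i=1$ if $x_i$ is inadmissible. Otherwise let $f_i=0$ on wins for $i$ and $f_i=1/2$ on defeats.

After perturbation, these three classes remain separated by more than $\delta_i$. For $h$ of length $i-1$, no play of $E(h)$ therefore has inadmissible $x_i$. Two further facts follow from (2).

- $E(h)$ contains a win for $i$ exactly when $E(h,a)$ does for some admissible $a$. In that case, the best play in $\bigcup_aE(h,a)$ is a win and belongs to $E(h)$.
- $E(h)$ contains a defeat for $i$ exactly when $E(h,a)$ does for every admissible $a$. An admissible child with only wins excludes all defeats. If there is no such child, the best defeat among the admissible children satisfies (2).

For $h$ of length $i$, let $P^+(h)$ be the probability that some play of $E(h)$ is a win for $i$. Let $P^-(h)$ be the probability that all are. Since $\xi$ is fixed, different subtrees are independent. With products over admissible $a$,

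$$
P^+(h)=\prod_a\big(1-P^-(h,a)\big),\qquad P^-(h)=\prod_a\big(1-P^+(h,a)\big).\tag{12}
$$

*Step 3: amplification.* Put

$$\gamma_0=\min\{\rho,\ \tfrac12(2/s)^{k-2}\},\qquad \gamma_{j+1}=s_j\gamma_j/2.$$

Then $s_j\gamma_j\le1$ for $0\le j\le k-2$. The claim is that every history of length $k-1-j$ satisfies

$$
P^+\ge(1+\gamma_j)p_j,\qquad P^-\le(1-\gamma_j)p_j .
$$

Step 1 gives the case $j=0$. For the inductive step, (12) and Bernoulli's inequality give

$$
P^+\ge p_{j+1}^{\,1-\gamma_j}\ge2^{s_j\gamma_j}p_{j+1},\qquad P^-\le p_{j+1}^{\,1+\gamma_j}\le2^{-s_j\gamma_j}p_{j+1}.
$$

The bounds $2^x\ge1+x/2$ and $2^{-x}\le1-x/2$ on $[0,1]$ complete the induction.

At the root, the probability that both a win and a defeat for level 1 are $\delta$-solutions is

$$
P^+-P^-\ge2\gamma_{k-1}p_{k-1}\ge\frac{\gamma_{k-2}}4=\frac14\min\Big\{\rho\Big(\frac s2\Big)^{k-2},\ \frac12\Big\}.
$$

Since $s/2\ge\max\{1,d/8\}$, this proves (11). ∎

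## Appendix C: Proof of Theorem 3

Write $[h]$ for the sequence of cells of a history $h$. Suppose that $g$ is uniformly within $\rho$ of losses $\tilde g$ that are constant on cells, and regard $\tilde g$ as a finite problem.

Let $R([h])$ consist of the cell sequences of all plays in $E_g^\delta(h')$ with $[h']=[h]$. These sets satisfy the hypotheses of Proposition 1 for $\tilde g$ with tolerance $\delta+2\rho$. Hence

$$
\omega\in E_g^\delta(h)\quad\Longrightarrow\quad[\omega]\in E_{\tilde g}^{\delta+2\rho}([h]).\tag{13}
$$

In particular, a $(\delta+2\rho)$-isolated cell for $\tilde g$ contains all $\delta$-solutions of $g$ and all $\delta$-responses to their initial segments.

**Part (a).** Obtain $\tilde g$ by evaluating $f$ at cell centres and adding $\xi$. Then $\rho\le L/(2M)\le\delta_*/4$. Apply Theorem 1 and (13).

**Part (b).** For $j\ge1$, let $\xi^{(j)}$ be independent perturbations of the form (5), with

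$$
M_j=2^{4^j},\qquad \sigma_j=\sigma2^{-2^j},\qquad \eta_j=2^{-j}.
$$

Put $\xi=\sum_j\xi^{(j)}$, so that $|\xi_i|\le\sigma$. The tolerance (6) at scale $j$ satisfies $\delta_*^{(j)}\ge\sigma_jC^{-j}$, for a constant $C$ depending only on $k$ and $d$.

At scale $j$, obtain $\tilde g$ by evaluating $f$ at cell centres and adding $\xi^{(1)}+\dots+\xi^{(j)}$. The grids are nested, so $\tilde g$ is constant on cells. Conditioning on the coarser scales, Theorem 1 gives a $\delta_*^{(j)}$-isolated cell with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, almost surely such a cell exists for all large $j$.

Let $f$ have Hölder exponent $\alpha$ and constant $L$. For large $j$,

$$
\|f+\xi-\tilde g\|_\infty\le L2^{-\alpha4^j}+\sum_{l>j}\sigma_l\le3\sigma_{j+1},\qquad 7\sigma_{j+1}\le\delta_*^{(j)}.
$$

By (13), whenever $\sigma_{j+2}<\delta\le\sigma_{j+1}$, all the plays in question lie in one cell. Its side is $2^{-4^j}\le\sigma_{j+2}<\delta$ for large $j$.

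The closures of the sets of $\delta$-solutions are nonempty, compact and nested, and their diameters tend to zero. They meet in one point $\omega^*$, which lies in the closure of each of these cells. ∎

## Appendix D: Proof of Theorem 4

There is one request for each nonempty history, hence at most $2n^k$ in total. Suppose that every estimate has error at most $\delta_*/2$. Then the sets $R(h)=\{\text{Solve}(h)\}$ satisfy Proposition 1 with tolerance $\delta_*$. On the event of Theorem 1, the output is the isolated play.

**Part (a).** The mean of any $S$ of $N$ numbers in $[0,1]$ differs from the full mean by at most $(N-S)/N\le\delta_*/2$.

**Part (b).** For sampling $S$ values in $[0,1]$ without replacement, the error of the mean exceeds $t$ with probability at most $2e^{-2St^2}$ (Hoeffding 1963). Take $t=\delta_*/2$. A union bound over the requests gives failure probability at most $4n^ke^{-S\delta_*^2/2}\le\eta$.

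**Part (c).** The proof uses the following theorem of Braverman (2010). Consider a Boolean circuit of size $Q$ and depth $D$, with unbounded fan-in. Replacing its uniform input bits by $r$-wise independent uniform bits changes its acceptance probability by at most $\eta$, for some $r=(\log(Q/\eta))^{O(D^2)}$.

Write $G_h=\ln(1/U_h)$ with $U_h$ uniform on $[0,1]$. The function $u\mapsto\min\{\beta_i\ln(1/u),\sigma\}$ has Lipschitz constant $2\beta_i(2n)^i/\eta$. Keeping only the first $t=O(k\ln(n/\eta))$ bits of each $U_h$ therefore changes $\xi$ by at most $\delta_*/4$. By (3), a $(\delta_*/2)$-isolated play still exists with probability at least $1-\eta$.

For fixed $f$, this event is computed by a small circuit in those bits. Let $h$ have length $i-1$ and let $\omega$ extend $(h,a)$. The predicate $\omega\in E(h)$ is

$$
[\omega\in E(h,a)]\ \wedge\ \bigwedge_{b}\ \bigvee_{\omega'\text{ extending }(h,b)}\Big([\omega'\in E(h,b)]\wedge[g_i(\omega)\le g_i(\omega')+\delta_*/2]\Big).
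$$

Each comparison depends on at most $2t$ bits, so it has a depth-two circuit of size $2^{O(t)}$. Definition 1 adds a constant number of layers. The whole circuit has depth $O(k)$ and size $\exp(O(k\ln(n/\eta)))$.

Thus $r$-wise independence with $r=(k\ln(n/\eta))^{O(k^2)}$ loses at most a further $\eta$. Such bits are obtained by evaluating a random polynomial of degree less than $r$ over the smallest field of characteristic two with at least $2tn^k$ elements, and keeping one bit of each value. The coefficients form a seed of the stated length. ∎
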